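# Reasoning about knowledge on regular expressions is undecidable when observations can be missed

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Public Observation Logic (POL), every state carries a regular expression describing the observations expected there. If the sensor can fail, these expectations should be closed under its faults. We ask how this affects satisfiability. For every finite set of memoryless faults, such as missing, misreading or inventing an observation, and with three further fault-free letters available, we prove a dichotomy. Satisfiability is decidable if every fault can be undone by a sequence of faults. Otherwise it is $\Sigma^1_1$-complete, already for one agent, and it is undecidable even for one-state models and formulas without knowledge operators. The last statement follows from a general theorem: under two closure conditions, every class of expectations that is not closed under complement has an undecidable satisfiability problem. This covers the first-order levels $\Sigma_n(<)$ and $\Pi_n(<)$ for all $n\ge2$. When the alphabet is part of the input, both lower bounds also hold without fault-free letters, for expectations closed under subwords, suffixes or permutations.

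**Keywords:** Public observation logic · Faulty observations · Satisfiability problem · Undecidability

## 1 Introduction

An agent who watches her surroundings learns by comparing what she sees with what she expected. Public Observation Logic [2] models this by attaching a regular expression to each state of an epistemic model. A state is discarded once the observed sequence is no longer a prefix of an expected one. Model checking for POL is PSPACE-complete [3]. Satisfiability was studied for formulas without Kleene star in [4], and for the full language by Ghosh, Ghosh and Schwarzentruber [1].

These works admit every regular expression as an expectation. That suits a perfect sensor. A faulty sensor, however, can make the agents discard the actual state, unless the corrupted sequences are expected too.

**Example 1.** The drone of [1] recognizes a territory by its pattern $(s^*p^*cf^*)^*$ of spruces, pines, cedars and firs. Suppose its camera can overlook a cedar. Then seeing $spf$ must not rule out this territory, so the expectation should be $(s^*p^*(c+\varepsilon)f^*)^*$. Every other expectation should likewise be closed under the rule $c\to\varepsilon$. A camera that can take a cedar for a larch calls for closure under $c\to l$.

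Such closure creates new validities, for instance $\langle cf\rangle\top\to\langle f\rangle\top$. We ask: *for which faults is satisfiability decidable over the models whose expectations are closed under them?* We prove the following.

- For memoryless faults and three further fault-free letters, satisfiability is decidable exactly when the faults are reversible. Otherwise it is $\Sigma^1_1$-complete (Theorem 22). Thus $c\to\varepsilon$ alone makes POL undecidable, and so does $c\to l$, whereas $c\to l$ together with $l\to c$ does not.
- The cause is the loss of complementation. A class of regular languages that satisfies two closure conditions and lacks a complement has an undecidable satisfiability problem, even on one state (Theorem 7).
- For subword-closed, suffix-closed and permutation-closed expectations over arbitrary alphabets, the lower bounds need no fault-free letter (Theorems 14 and 18).

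The main reduction labels encoded machine configurations with *yes* or *no*. A formula cannot compare two long words directly. An irreversible fault can do so for it: two consecutive configurations can both be corrupted into their cellwise union, so they must have the same label (Section 3). When every letter is faulty, a parity condition forces all maximal observations to have equal length, which gives room for a computation (Section 4). One agent can then assemble an infinite grid from the finite parts held by different states (Section 5). Section 6 proves the dichotomy.

## 2 Public Observation Logic

Fix a countable set of propositional letters, a finite non-empty set $Ag$ of agents and a finite alphabet $\Sigma$.

**Definition 2 (Syntax).** Formulas are given by
$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\vee\varphi\mid\hat K_i\varphi\mid\langle\pi\rangle\varphi,$$
where $i\in Ag$ and $\pi$ is a regular expression over $\Sigma$. The duals are $K_i$ and $[\pi]$.

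We write a regular language in place of $\pi$ whenever an expression for it can be computed. With one agent we omit the index $i$.

**Definition 3 (Models and truth).** A model $(S,R,V,Exp)$ has a non-empty set $S$ of states, an equivalence relation $R_i$ for each agent, a valuation $V$, and for each state $s$ a regular expression $Exp(s)$ with non-empty language. Let $L_s$ be the set of prefixes of words in that language. We say that $s$ *expects* the words of $L_s$. For $w\in L_s$, the Boolean clauses are as usual, and

- $s,w\models p$ iff $p\in V(s)$;
- $s,w\models\hat K_i\psi$ iff $t,w\models\psi$ for some $t$ with $sR_it$ and $w\in L_t$;
- $s,w\models\langle\pi\rangle\psi$ iff $s,wx\models\psi$ for some $x\in\mathcal L(\pi)$ with $wx\in L_s$.

A formula is satisfied in the model if it holds at $s,\varepsilon$ for some $s$.

Here $s,w\models\varphi$ is the relation $\mathcal M|_w,s\models\varphi$ of [1].

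**Observation 4.** *The formula $[a^*]\langle a\rangle\top\wedge[a^*]\hat K[a]\bot$ is satisfiable, but has no finite model.*

Indeed, it holds at a state with expectation $a^*$ that is indistinguishable from states with expectations $a^n$, $n\ge0$. Conversely, for each $n$ it requires a state that expects $a^n$ but not $a^{n+1}$. So the finite model property asserted in [1, Theorem 7], on which the upper bound of that paper rests, fails. We use neither statement, and we distinguish finite models from arbitrary ones.

**Definition 5 (Restricted satisfiability).** Let $\mathcal C$ be a class of regular languages. A *$\mathcal C$-model* is a model with $L_s\in\mathcal C$ for all $s$. The *(finite) $\mathcal C$-satisfiability problem* asks whether a given formula is satisfied in some (finite) $\mathcal C$-model.

All our classes are closed under taking prefix closures, so we could equally require $\mathcal L(Exp(s))\in\mathcal C$.

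A formula is *pure* if it contains no propositional letter and no knowledge operator. Its truth at $s,w$ depends only on $L=L_s$ and $w$. We then write $L,w\models\varphi$, or $L\models\varphi$ if $w=\varepsilon$; this notation presupposes that $L$ is non-empty and prefix-closed. A pure formula with a $\mathcal C$-model has one with a single state.

For a regular language $X$ put
$$\mathsf{all}(X):=\bigwedge_{a\in\Sigma}\big[\{w: wa\text{ is a prefix of a word of }X\}\big]\langle a\rangle\top .$$
Induction on the length of prefixes shows that $L\models\mathsf{all}(X)$ iff $X\subseteq L$.

**Definition 6 (Fault model).** A *fault model* $F$ over a finite alphabet $\Gamma$ is a finite set of rules $u\to v$ with $u,v\in\Gamma^*$. A *step* rewrites $xuy$ into $xvy$. A language is *$F$-closed* if it is closed under steps. We write $\mathcal C_F$ for the class of $F$-closed regular languages over $\Sigma=\Gamma\uplus\{\#,\mathsf{yes},\mathsf{no}\}$. We call $F$

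- *memoryless* if $|u|\le1$ for every rule $u\to v$;
- *reversible* if $v\to^*u$ for every rule $u\to v$;
- *asymmetric* if there are an $F$-closed regular language $Z\subseteq\Gamma^*$ and a step $u\to v$ with $u\in\Gamma^*\setminus Z$ and $v\in Z$.

Memoryless faults include misses $a\to\varepsilon$, misreadings $a\to b$, repetitions $a\to aa$ and spurious observations $\varepsilon\to v$.

## 3 Classes without complement

We begin with the general result.

**Theorem 7.** *Let $\Sigma=\Gamma\uplus\{\#,\mathsf{yes},\mathsf{no}\}$, and let $\mathcal C$ be a class of regular languages over $\Sigma$ such that:*

- *(C1) $\mathcal C$ contains $\emptyset$ and is closed under union, intersection and quotients $x^{-1}Ly^{-1}=\{w:xwy\in L\}$;*
- *(C2) $\mathcal C$ contains $\Theta^*$ whenever $\Gamma\subseteq\Theta\subseteq\Sigma$, and contains $X\#L$ whenever $X,L\in\mathcal C$ and $X\subseteq\Gamma^*$;*
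- *(C3) there is $Z\in\mathcal C$ with $Z\subseteq\Gamma^*$ and $\Gamma^*\setminus Z\notin\mathcal C$.*

*Then $\mathcal C$-satisfiability is undecidable, even for pure formulas. If expressions for the members of $\mathcal C$ can be recursively enumerated, then $\mathcal C$-satisfiability of pure formulas and finite $\mathcal C$-satisfiability are $\Sigma^0_1$-complete.*

### 3.1 Two tools

By a *machine* we mean a deterministic Turing machine with a one-way infinite tape, started in state $q_0$ on the blank tape. It moves its head at every step and never writes the blank $\sqcup$. Its run never leaves the tape on the left. It has an accepting and a rejecting state, both without transitions.

**Lemma 8.** *Let $\mathcal C$ be any class of regular languages. Suppose one can compute from each machine $T$ a pure formula $\varphi_T$ that is $\mathcal C$-satisfiable if $T$ accepts, and is not if $T$ rejects. Then the conclusions of Theorem 7 hold for $\mathcal C$.*

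*Proof.* The accepting and the rejecting machines form an effectively inseparable pair. Hence no set separating them is recursive, and every recursively enumerable set separating them is creative, and so $\Sigma^0_1$-complete [5]. Apply this to $\{T:\varphi_T\text{ is }\mathcal C\text{-satisfiable}\}$. For the upper bounds, enumerate the finite $\mathcal C$-models and use model checking [3]. ∎

From now on fix $\mathcal C$ and $Z$ as in Theorem 7. The second tool says that each member of $\mathcal C$ tolerates some fault that leads into $Z$. It is a form of Pin's syntactic order [6].

**Lemma 9.** *For every $L\in\mathcal C$ there are $u\in\Gamma^*\setminus Z$ and $v\in Z$ such that $xuy\in L$ implies $xvy\in L$, for all $x,y\in\Sigma^*$.*

*Proof.* For $u\in\Gamma^*$, let $I_u$ be the intersection of $\Gamma^*$ with all quotients $x^{-1}Ly^{-1}$ that contain $u$. As $L$ is regular, it has finitely many quotients. Thus $I=\bigcup_{u\in\Gamma^*\setminus Z}I_u$ belongs to $\mathcal C$. We have $\Gamma^*\setminus Z\subseteq I\subseteq\Gamma^*$, and the first inclusion is strict by (C3). So some $I_u$ with $u\notin Z$ contains a word $v\in Z$. ∎

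### 3.2 The reduction

**Configurations.** Given a machine $T$, let $C=\{\gamma_1,\dots,\gamma_k\}$ consist of its tape symbols and its *head symbols*, the pairs of a state and a tape symbol. A *configuration* is a word in $(C\setminus\{\sqcup\})^*\sqcup^\omega$ with exactly one head symbol. Cells are numbered from $1$. Write $c\vdash c'$ for one move of $T$. A move leaves the length of the non-blank part unchanged or increases it by one.

**Patterns.** A *pattern* is a finite or infinite word whose cells are subsets of $C$. We regard configurations as patterns of singletons, and read $\cup$ and $\subseteq$ cellwise. The first $n$ cells of $\beta$ form the pattern $\beta[n]$.

A finite pattern is *legal* if its last cell is $\{\sqcup\}$ and it is a prefix of $c\cup c'$, where $c$ is a configuration and either $c'=c$ or $c\vdash c'$. Let $Legal$ be the set of legal patterns. Let $Init$ consist of the prefixes of the initial configuration that end in $\{\sqcup\}$. Define $Rej$ in the same way from the configurations in the rejecting state. These three sets are regular and computable from $T$.

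**Lemma 10.** *If $c'=c$ or $c\vdash c'$, and $d\subseteq c\cup c'$ is a configuration, then $d\in\{c,c'\}$.*

*Proof.* If $c\vdash c'$, the two configurations differ exactly in the head cell of $c$ and the head cell of $c'$. Taking one of these cells from $c$ and the other from $c'$ gives either two heads or none. ∎

**Encoding.** For a cell $X\subseteq C$ let
$$\mathrm{code}(X)=Z_1\#Z_2\#\cdots Z_k\#,\qquad Z_j=\begin{cases}Z&\text{if }\gamma_j\in X,\\ \Gamma^*\setminus Z&\text{otherwise.}\end{cases}$$
Define $\mathrm{up}(X)$ in the same way, with $\Gamma^*$ in place of $\Gamma^*\setminus Z$. Extend both maps to finite patterns by concatenation, and to sets of patterns by union. For patterns $\beta,\beta'$ of equal length, a word of $\mathrm{code}(\beta')$ lies in $\mathrm{up}(\beta)$ iff $\beta\subseteq\beta'$.

**The formula.** Let $\varphi_T$ be the conjunction of

$$\mathsf{all}(\mathrm{code}(Legal)),\tag{1}$$
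$$[\mathrm{code}(Legal)]\big(\langle\mathsf{yes}\rangle\top\leftrightarrow\neg\langle\mathsf{no}\rangle\top\big),\tag{2}$$
$$[\mathrm{code}(Init)]\langle\mathsf{yes}\rangle\top\wedge[\mathrm{code}(Rej)]\langle\mathsf{no}\rangle\top.\tag{3}$$

By (1) and (2), every code of a legal pattern can be followed by exactly one of $\mathsf{yes}$ and $\mathsf{no}$. We call that letter its *label*.

### 3.3 Correctness

**Proposition 11.** *If $T$ rejects, then $\varphi_T$ is not $\mathcal C$-satisfiable.*

*Proof.* Suppose $L\in\mathcal C$ and $L\models\varphi_T$. Take $u,v$ from Lemma 9. Let $w_\beta$ be the word of $\mathrm{code}(\beta)$ that uses $v$ for every factor $Z$ and $u$ for every factor $\Gamma^*\setminus Z$. If $\beta\subseteq\beta'$ are legal, then $w_{\beta'}$ arises from $w_\beta$ by replacing some occurrences of $u$ by $v$. By Lemma 9, the two words have the same label.

Let $c_0\vdash\dots\vdash c_r$ be the rejecting run, and let $n$ be a cell that is blank in $c_r$. The patterns $c_j[n]$ and $c_{j+1}[n]$ are legal, and both are contained in the legal pattern $(c_j\cup c_{j+1})[n]$. So all words $w_{c_j[n]}$ have the same label. This contradicts (3). ∎

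**Proposition 12.** *If $T$ accepts, then $\varphi_T$ is $\mathcal C$-satisfiable.*

*Proof.* Let $e$ be the last configuration of the run. For a configuration $d$, put $\ell(d)=\mathsf{yes}$ if $d\vdash^*e$, and $\ell(d)=\mathsf{no}$ otherwise. Since $T$ is deterministic and $e$ has no successor, $c\vdash c'$ implies $\ell(c)=\ell(c')$. The initial configuration gets $\mathsf{yes}$, and the rejecting ones get $\mathsf{no}$.

Choose $m$ such that cell $m-1$ of $e$ is blank. Then cell $m-1$ is blank in every $d$ with $\ell(d)=\mathsf{yes}$. With $d$ ranging over all configurations, let
$$L=(\Gamma\cup\{\#\})^*\ \cup\bigcup_{d,\ 1\le n<m}\mathrm{up}(d[n])\,(\Gamma\cup\{\ell(d)\})^*\ \cup\ \bigcup_d\mathrm{up}(d[m])\,(\Gamma\cup\{\#,\ell(d)\})^* .$$
Only finitely many distinct languages occur in this union, and each lies in $\mathcal C$ by (C2). So $L\in\mathcal C$. Also, $L$ is prefix-closed and satisfies (1).

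Let $\beta=(c\cup c')[n]$ be legal, let $w\in\mathrm{code}(\beta)$, and put $r=\min(n,m)$. For $\ell\in\{\mathsf{yes},\mathsf{no}\}$, we have $w\ell\in L$ iff $\ell=\ell(d)$ for some configuration $d$ with $d[r]\subseteq\beta[r]$. One such $d$ is $c$. We show that every such $d$ has $\ell(d)=\ell(c)$.

- Suppose cell $r$ of $\beta$ is $\{\sqcup\}$. Then $c$, $c'$ and $d$ are blank from cell $r$ on. So $d\subseteq c\cup c'$, and $d\in\{c,c'\}$ by Lemma 10.
- Otherwise $r=m$, and $c'$ is not blank in cell $m$. Then neither $c$ nor $c'$ is blank in cell $m-1$, and hence neither is $d$. So $\ell(d)=\mathsf{no}=\ell(c)$.

Thus $w$ has the unique label $\ell(c)$, which gives (2) and (3). ∎

Theorem 7 follows from Lemma 8 and Propositions 11 and 12.

### 3.4 Two applications

Let $\Sigma_n(<)$ and $\Pi_n(<)$ be the levels of the quantifier alternation hierarchy of first-order logic on words. We use two known facts. Every level satisfies (C1). Over a two-letter alphabet, no level with $n\ge1$ is closed under complement [7, 8].

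**Corollary 13.** *Satisfiability of pure formulas and finite satisfiability are $\Sigma^0_1$-complete for*

1. *the class $\mathcal C_F$, for every asymmetric fault model $F$;*
2. *the classes $\Sigma_n(<)$ and $\Pi_n(<)$ over five letters, for every $n\ge2$.*

*Proof.* For $\mathcal C_F$, condition (C1) is immediate. Condition (C2) holds because a step changes only a factor in $\Gamma^*$. Condition (C3) is asymmetry. Membership in $\mathcal C_F$ is decidable: for each rule $u\to v$ and each reachable state $q$ of a complete deterministic automaton, check that the language accepted from $q\cdot u$ is contained in the one accepted from $q\cdot v$.

For the second item take $|\Gamma|=2$. The languages $\Theta^*$ are universally definable, so they belong to both classes. Conditions (C1) and (C3) now follow from the known facts. To define $X\#L$ in $\Sigma_n(<)$, quantify existentially over the position of $\#$, and relativize the two given sentences to its left and right. In $\Pi_n(<)$, say that $\#$ occurs, and that each occurrence either has an earlier one or satisfies the two relativized sentences. This is a $\Pi_n(<)$ condition because $n\ge2$. Both classes can be enumerated by translating sentences into expressions. ∎

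## 4 Faults on every letter

Section 3 relies on the separator $\#$ being observed correctly. We now consider three situations in which no letter is safe. If any observation can be missed, expectations are closed under (scattered) subwords. If the sensor can start late, they are closed under suffixes. If observations can arrive in any order, they are closed under permutations. For these three classes, the alphabet is part of the input.

**Theorem 14.** *For the subword-closed, the suffix-closed and the permutation-closed regular languages, satisfiability of pure formulas and finite satisfiability are $\Sigma^0_1$-complete.*

Membership in these classes is decidable, so it suffices to provide the formulas required by Lemma 8.

**Equal lengths.** For a non-empty set $D$ of letters, put
$$\mathsf{even}_D:=[D(DD)^*]\bigwedge_{a\in D}\langle a\rangle\top\ \wedge\ \langle D^*\rangle[D]\bot .$$

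**Lemma 15.** *Let $L$ be non-empty, prefix-closed, and closed under suffixes or under permutations. Then $L\models\mathsf{even}_D$ iff $L\cap D^*=D^{\le N}$ for some even $N$.*

*Proof.* The direction from right to left is clear. For the other, let $aw\in L\cap D^*$ have even length, where $a\in D$. Then $w\in L$, either as a suffix of $aw$ or as a prefix of $wa$. Since $|w|$ is odd, $wb\in L$ for every $b\in D$. Repeating this $|aw|$ times gives $D^{|aw|}\subseteq L$.

Every word of odd length in $L\cap D^*$ has an extension of even length. So $L\cap D^*$ is a union of sets $D^{\le N}$ with $N$ even. By the second conjunct it is not $D^*$. ∎

**The local rule.** As in [1], we describe the moves of $T$ by a function on three adjacent cells. Let $C'=C\cup\{\mathsf{sep},\mathsf{err}\}$. Let $f(\alpha,\beta,\gamma)\in C'$ be the next content of a cell that holds $\beta$ between $\alpha$ and $\gamma$. We adopt these conventions:

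- an accepting head symbol and $\mathsf{err}$ stay unchanged;
- a rejecting head symbol becomes $\mathsf{err}$;
- $\mathsf{sep}$ stays unchanged, unless $\alpha$ is a head symbol moving right, in which case it becomes $\mathsf{err}$.

Values on triples that cannot occur are arbitrary.

**Subwords and suffixes.** Let $D=C'\times\{0,1\}$, and use the alphabet $D\cup\{\mathsf{yes}\}$. Extend $f$ to $D$ by giving the result the bit of the middle argument. For even $M\ge2$ define an infinite word $z_0z_1\cdots$ over $D$ as follows. Its prefix $z_0\cdots z_M$ is
$$\mathsf{sep}\ (q_0,\sqcup)\ \sqcup^{M-2}\ \mathsf{sep}$$
with bits $0,1,0,\dots,0$. For $p\ge0$, let $z_{p+M+1}=f(z_p,z_{p+1},z_{p+2})$.

The bit of $z_p$ is $p\bmod2$. Until the first $\mathsf{err}$, the word lists the successive configurations of $T$ on $M-1$ cells. So if $T$ accepts, $\mathsf{err}$ is absent for large $M$. If $T$ rejects, $\mathsf{err}$ occurs for every $M$. We call the factors $z_p\cdots z_{p+M}$ *windows*.

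Let $Start$ be the regular set of the words $z_0\cdots z_M$, for all even $M\ge2$. Let $Alt\subseteq D^*$ consist of the words whose bits alternate, and $Err\subseteq D^*$ of those containing $\mathsf{err}$. Put $\mathsf{live}:=\langle D\rangle[D]\bot\wedge\langle\mathsf{yes}\rangle\top$. Let $\varphi'_T$ be the conjunction, over all $\alpha,\beta,\gamma\in D$, of

$$\mathsf{even}_D\wedge\langle Start\rangle\mathsf{live},\tag{4}$$
$$[Alt\cap\alpha\beta\gamma D^*]\big(\mathsf{live}\to\langle f(\alpha,\beta,\gamma)\,\mathsf{yes}\rangle\top\big),\tag{5}$$
$$[Alt\cap Err]\neg\mathsf{live}.\tag{6}$$

**Proposition 16.** *If $T$ rejects, no suffix-closed language satisfies $\varphi'_T$. If $T$ accepts, a finite subword-closed language does.*

*Proof.* Let $L\models\varphi'_T$ be suffix-closed. By Lemma 15, $L\cap D^*=D^{\le N}$ for some even $N$. So $w\in D^*$ is live iff $|w|=N-1$ and $w\,\mathsf{yes}\in L$. By (4), the first window for $M=N-2$ is live. If $z_p\cdots z_{p+M}$ is live, then $z_p\cdots z_{p+M+1}\mathsf{yes}\in L$ by (5). Dropping the first letter shows that the next window is live. By (6), no window contains $\mathsf{err}$, so $T$ does not reject.

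Now let $T$ accept, and choose an even $M$ for which $\mathsf{err}$ is absent. Let $L$ be the set of subwords of the words in
$$D^{M+2}\cup\{z_p\cdots z_{p+M+1}\,\mathsf{yes}:p\ge0\}.$$
This set is finite and satisfies (4). A live word arises from some $z_p\cdots z_{p+M+1}$ by deleting one letter. Deleting an inner letter makes two equal bits adjacent. So the live words in $Alt$ are exactly the windows, and (5) and (6) follow. ∎

**Permutations.** Now let $D=\{a,b,o\}$, use the alphabet $D\uplus C'$, and put $\mathsf{leaf}:=[D]\bot$. Let $\varphi''_T$ be the conjunction of the following pure formulas:

- $\mathsf{even}_D$;
- $[D^*](\mathsf{leaf}\to\chi)$, where $\chi$ says that $\langle\gamma\rangle\top$ holds for exactly one $\gamma\in C'$;
- $[(b+o)^*](\mathsf{leaf}\to\langle\mathsf{sep}\rangle\top)$, $[ao^*](\mathsf{leaf}\to\langle(q_0,\sqcup)\rangle\top)$ and $[aaa^*o^*](\mathsf{leaf}\to\langle\sqcup\rangle\top)$;
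- $[D^*]\big(\langle oo\rangle\mathsf{leaf}\wedge\langle oo\alpha\rangle\top\wedge\langle ao\beta\rangle\top\wedge\langle aa\gamma\rangle\top\to\langle ab\,f(\alpha,\beta,\gamma)\rangle\top\big)$, for all $\alpha,\beta,\gamma\in C'$;
- $\langle D^*\rangle(\mathsf{leaf}\wedge\langle Acc\rangle\top)$, where $Acc$ is the set of accepting head symbols.

**Proposition 17.** *Some permutation-closed regular language satisfies $\varphi''_T$ iff $T$ accepts.*

*Proof.* Let $\delta(i,j)$ be the content of cell $i$ after $j$ applications of $f$ to the initial configuration, with $\mathsf{sep}$ in cell $0$.

In a permutation-closed language satisfying $\varphi''_T$, the leaves in $D^*$ are the words of some length $N$. The unique letter of $C'$ that follows a leaf depends only on its number $i$ of $a$'s and its number $j$ of $b$'s. By the third and fourth items and induction on $j$, this letter is $\delta(i,j)$. By the last item, $T$ accepts.

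Conversely, let $T$ accept, and take a large even $N$. The permutations of subwords of the words $w\,\delta(|w|_a,|w|_b)$, for $w\in D^N$, form a finite language satisfying $\varphi''_T$. ∎

Every subword-closed language is suffix-closed, so Propositions 16 and 17 prove Theorem 14.

## 5 Lower bound with one agent

With a knowledge operator, the problem is no longer arithmetical.

**Theorem 18.** *Let $\mathcal C$ be $\mathcal C_F$ for an asymmetric fault model $F$, or one of the three classes of Theorem 14. Then $\mathcal C$-satisfiability is $\Sigma^1_1$-complete. Hardness holds for one agent and without propositional letters.*

**Upper bound.** Start from a state satisfying the formula. Repeatedly add one witness for each true subformula $\hat K_i\psi$, at each state already chosen and each word. This gives a countable submodel that still satisfies the formula. Such a model, together with the truth values of all subformulas, is coded by a set of integers. Correctness of the code is arithmetical, because membership in $\mathcal C$ is decidable. So the problem is in $\Sigma^1_1$.

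**Recurring dominoes.** The following problem is $\Sigma^1_1$-complete [9]. Given $k$ and relations $Hor,Ver$ on $\{1,\dots,k\}$, is there a map $\tau:\mathbb N^2\to\{1,\dots,k\}$ such that
$$(\tau(i,j),\tau(i+1,j))\in Hor\quad\text{and}\quad(\tau(i,j),\tau(i,j+1))\in Ver$$
for all $i,j$, and $\tau(0,j)=1$ for infinitely many $j$?

In our reduction, each state holds one diagonal of the grid.

**Definition 19 (Ruler).** A *ruler* for $\mathcal C$ and $k$ consists of words $A,B$ and pure formulas $\mathsf{base},\mathsf{mark},\mathsf{tile}_1,\dots,\mathsf{tile}_k$ with two properties.

- (R1) Each $L\in\mathcal C$ with $L\models\mathsf{base}$ has a *level* $n$ such that, for all $i,j$, we have $A^iB^j\in L$ and $L,A^iB^j\models\mathsf{mark}$ iff $i+j=n$.
- (R2) For every $n$ and every $\tau:\mathbb N^2\to\{1,\dots,k\}$, there is such an $L$ of level $n$ with the following property: whenever $i+j=n$, we have $L,A^iB^j\models\mathsf{tile}_d$ iff $d=\tau(i,j)$.

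**Proposition 20.** *If a ruler for $\mathcal C$ can be computed from $k$, then $\mathcal C$-satisfiability is $\Sigma^1_1$-hard.*

*Proof.* Put $\mathsf{col}_d:=\hat K(\mathsf{mark}\wedge\mathsf{tile}_d)$. Take the conjunction of

$$K\,\mathsf{base}\ \wedge\ K[A^*B^*]\Big(\mathsf{mark}\to\bigvee_d\mathsf{tile}_d\Big),\tag{7}$$
$$\hat K\,\mathsf{mark}\ \wedge\ K[B^*]\hat K\langle B\rangle\mathsf{mark},\tag{8}$$
$$\bigwedge_{(d,d')\notin Ver}K[A^*B^*]\neg\big(\mathsf{col}_d\wedge\langle B\rangle\mathsf{col}_{d'}\big),\tag{9}$$
$$\bigwedge_{(d,d')\notin Hor}K[A^*]\neg\big(\langle B^*\rangle(\mathsf{col}_d\wedge\langle B\rangle\mathsf{mark})\wedge\langle AB^*\rangle(\mathsf{col}_{d'}\wedge\mathsf{mark})\big),\tag{10}$$
$$K[B^*]\hat K\langle B^*\rangle\mathsf{col}_1.\tag{11}$$

Suppose this holds at a state of a $\mathcal C$-model, and consider the equivalence class of that state. By (7), every member has a level. By (8) and induction, every level $n$ is attained by some member $t_n$.

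Whether $\mathsf{col}_d$ holds at a word is the same for all members that expect it. Let $P(i,j)$ be the set of $d$ for which it holds at $A^iB^j$. This set is non-empty, by (7) at $t_{i+j}$.

The state $t_{i+j+1}$ marks both $A^iB^{j+1}$ and $A^{i+1}B^j$. So (9) gives $P(i,j)\times P(i,j+1)\subseteq Ver$, and (10) gives $P(i,j)\times P(i+1,j)\subseteq Hor$. By (11), $1\in P(0,j)$ for infinitely many $j$. Choosing $\tau(i,j)=\min P(i,j)$ yields a recurring tiling.

Conversely, let $\tau$ be a recurring tiling. Take mutually indistinguishable states $t_n$, $n\ge0$, with the languages provided by (R2). Then $\mathsf{col}_d$ holds at $A^iB^j$ iff $d=\tau(i,j)$. This gives (7), (8), (9) and (11). If both diamonds of (10) hold at $t_n,A^i$, their witnesses are $A^iB^j$ and $A^{i+1}B^j$ with $j=n-i-1$. Then $(d,d')\in Hor$, so (10) holds too. ∎

**Proposition 21.** *For every class in Theorem 18, a ruler can be computed from $k$.*

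*Proof.* **The classes $\mathcal C_F$.** Let $Z$ and the step $u\to v$ witness asymmetry. Put
$$A=v\#u\#,\qquad B=u\#v\#,\qquad W=v\#v\#,\qquad X=A^*B^*\cup A^*WB^* .$$
Let $\mathsf{mark}:=\langle\mathsf{yes}\rangle\top$ and $\mathsf{tile}_d:=\langle\mathsf{yes}^d\,\mathsf{no}\rangle\top$. Let $\mathsf{base}$ be
$$\mathsf{all}(X)\wedge[X]\big(\langle\mathsf{yes}\rangle\top\leftrightarrow\neg\langle\mathsf{no}\rangle\top\big)\wedge\langle B^*\rangle\mathsf{mark}\wedge[B^*]\big(\mathsf{mark}\to[BB^*]\neg\mathsf{mark}\big).$$

Both $A^{i+1}B^j$ and $A^iB^{j+1}$ rewrite to $A^iWB^j$. In an $F$-closed language satisfying $\mathsf{base}$, these three words therefore have the same label. So the label of $A^iB^j$ depends only on $i+j$. Exactly one word $B^n$ is marked, which proves (R1).

For (R2), put $A'=Z\#\Gamma^*\#$ and $B'=\Gamma^*\#Z\#$. Let $L$ be the prefix closure of
$$\bigcup_{r\ne2n}(\Gamma^*\#)^r\,\Gamma^*\mathsf{no}\,\Gamma^*\ \cup\bigcup_{i+j=n}(A')^i(B')^j\,(\Gamma^*\mathsf{yes})^{\tau(i,j)}\,\Gamma^*\mathsf{no}\,\Gamma^* .$$
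It is regular and $F$-closed. Since $A,W\in A'$ and $B\in B'$, the words of $X$ with $2n$ occurrences of $\#$ have the label $\mathsf{yes}$ only. The other words of $X$ have $\mathsf{no}$ only. Finally, $A\notin B'$ and $B\notin A'$. So for $i+j=n$, the word $A^iB^j$ lies in $(A')^{i'}(B')^{j'}$ only when $(i',j')=(i,j)$, and its only tile is $\tau(i,j)$.

**The classes of Theorem 14.** Use the letters $a,b,1,\dots,k$, and let $D=\{a,b\}$. Put $A=aa$, $B=bb$, $\mathsf{base}:=\mathsf{even}_D$, $\mathsf{mark}:=[D]\bot$ and $\mathsf{tile}_d:=\langle d\rangle\top$. Lemma 15 gives (R1). For (R2), take all permutations of subwords of the words in
$$D^{2n}\cup\{A^iB^j\,\tau(i,j):i+j=n\}.$$
This finite language belongs to all three classes. Its words of length $2n+1$ are the permutations of the words $A^iB^j\tau(i,j)$, so it displays the required tiles. ∎

This completes the proof of Theorem 18.

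## 6 A dichotomy for memoryless faults

We can now answer the question of the introduction for memoryless faults.

**Theorem 22.** *Let $F$ be a memoryless fault model.*

1. *If $F$ is reversible, then $\mathcal C_F$-satisfiability is decidable, for any number of agents.*
2. *Otherwise it is $\Sigma^1_1$-complete, already for one agent. Moreover, finite $\mathcal C_F$-satisfiability and $\mathcal C_F$-satisfiability of pure formulas are $\Sigma^0_1$-complete.*

The remaining step shows that a memoryless fault model that is not asymmetric merely ignores some letters and identifies others.

**Lemma 23.** *Let $F$ be memoryless and not asymmetric. There is a morphism $h:\Gamma^*\to\Gamma^*$, sending each letter to a letter or to $\varepsilon$, such that $x\to^*y$ iff $h(x)=h(y)$.*

*Proof.* By assumption, if $Z\subseteq\Gamma^*$ is regular and $F$-closed and $x\to^*y$, then $x\in Z$ iff $y\in Z$.

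Call a letter $a$ *erasable* if $a\to^*\varepsilon$. Let $\|x\|$ count the occurrences of non-erasable letters in $x$. No step decreases $\|x\|$, because a non-erasable letter cannot be rewritten into a word of erasable ones. So every language $\{x:\|x\|\ge j\}$ is $F$-closed. It follows that steps preserve $\|x\|$.

Next we show that $a\to^*x$ implies $x\to^*a$, for every letter $a$. Let $\Theta$ be the set of letters that occur in words derivable from $x$. As $F$ is memoryless, $\Theta^*$ is $F$-closed. It contains $x$, hence also $a$. Thus $x\to^*yay'$ for some $y,y'$. From $\|yay'\|=\|x\|=\|a\|$ we see that all letters of $yy'$ are erasable. So $x\to^*a$.

Consequently, each erasable letter is interderivable with $\varepsilon$, and $\to^*$ is an equivalence on the other letters. Let $h$ erase the former and send each of the latter to a fixed representative of its class. Every word $x$ is interderivable with $h(x)$, so $h(x)=h(y)$ implies $x\to^*y$.

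For the converse, consider a rule $u\to v$. If $\|u\|=0$, then $h(u)=\varepsilon=h(v)$. Otherwise $u$ is a non-erasable letter, and $v$ has exactly one occurrence of a non-erasable letter $b$. Then $u\to^*b$, so $h(u)=h(b)=h(v)$. ∎

We also need decidability in the absence of faults. In view of Observation 4, Appendix A gives a proof by the standard quasimodel method.

**Proposition 24.** *Satisfiability of POL formulas over all models is decidable.*

*Proof of Theorem 22.* If $F$ is not reversible, then it is asymmetric by Lemma 23. Corollary 13 and Theorem 18 give the second item.

If $F$ is reversible, it is not asymmetric. Take $h$ from Lemma 23 and extend it by the identity on $\Sigma\setminus\Gamma$. Let $\Sigma'$ be the set of letters in its image. The prefix-closed members of $\mathcal C_F$ are exactly the languages $h^{-1}(L')$, with $L'\subseteq\Sigma'^*$ regular and prefix-closed. So $\mathcal C_F$-models correspond to unrestricted models over $\Sigma'$.

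Let $h(\varphi)$ result from applying $h$ to all expressions in $\varphi$. By induction on $\varphi$, we have $s,w\models\varphi$ in a $\mathcal C_F$-model iff $s,h(w)\models h(\varphi)$ in the corresponding model. Now apply Proposition 24. ∎

## 7 Related work

**Observation logics.** The closest work is [1], together with [2, 3, 4]. We know of no earlier study of POL satisfiability under closure conditions on expectations. Without such conditions, POL is close to the products of propositional dynamic logic with epistemic logics. Appendix A adapts the quasimodel method for those products [10], and we claim no novelty for it.

**Unreliable systems.** Losses often simplify verification: reachability is decidable for lossy channel systems [11]. Other problems about lossy machines remain undecidable [12], and Proposition 16 shares with that work the idea of guessing a bound on the space. The existential theory of the subword order with constants is undecidable [13]. There the order is available in formulas, whereas here it only restricts the models. Suffix closure can also be viewed as a language inequality, and systems of language equations are a known source of undecidability [14].

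**Invariants and separation.** Reading the moves of a deterministic machine in both directions goes back to Post [15]. Wrochna [16] simulates rewriting by changes of single letters within a locally constrained set of words, and our cellwise unions are in that spirit. Barceló, Figueira and Morvan [17] prove related undecidability results for regular colourings of automatic graphs. In Theorem 7 no graph is supplied: its edges are forced by the missing complement. Corollary 13 contrasts with the decidability of separation for $\Sigma_2(<)$ [18], since formulas (1)–(3) essentially ask for a partition of a regular language into two parts, each separable from the other.

**Tree logics.** Closure under $a\to b$ says that the $a$-subtree of each node is included in its $b$-subtree. Tree automata with *equality* tests between siblings have a decidable emptiness problem on finite trees [19], which parallels the reversible case. Proposition 20 uses the familiar grid that an equal-level predicate defines in a tree; see [20].

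## 8 Perspectives

With three fault-free letters available, a memoryless fault model preserves the decidability of POL only if it amounts to ignoring some observations and identifying others. In every other case the valid formulas are not recursively enumerable, whether over all models or over finite ones.

We have not classified reversible faults with longer left-hand sides. Closure under complement cannot by itself guarantee decidability, as the permutation-closed languages show. Two natural complement-closed classes that our method does not reach are the piecewise testable and the first-order definable expectations. We also leave open the exact degree of satisfiability over infinite models for $\Sigma_n(<)$ and $\Pi_n(<)$ with $n\ge2$. There the words of Lemma 9 may vary from state to state, so Section 5 does not apply.

## A Proofs from Section 6

*Proof of Proposition 24.* We use two theorems of Rabin [21, 22]. The monadic second-order (MSO) theory of $\Sigma^*$ with the successor functions $w\mapsto wa$ is decidable. If an MSO formula with regular sets as parameters is satisfied by some tuple of sets, then it is satisfied by a tuple of regular sets.

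**Traces.** Let $\Phi$ be a finite subformula-closed set containing $\top$. A *$\Phi$-trace* is a tuple $t=(t_\psi)_{\psi\in\Phi}$ of languages such that $t_\top$ is non-empty and prefix-closed, every $t_\psi$ is contained in $t_\top$, and
$$t_p\in\{\emptyset,t_\top\},\qquad t_{\neg\psi}=t_\top\setminus t_\psi,\qquad t_{\psi\vee\chi}=t_\psi\cup t_\chi,$$
$$t_{\langle\pi\rangle\psi}=\{w:wx\in t_\psi\text{ for some }x\in\mathcal L(\pi)\}.$$
Let $\Phi_i$ consist of $\top$ and all subformulas of the formulas $\hat K_i\psi\in\Phi$. An *$i$-profile* $\lambda$ assigns a language $\lambda_\psi$ to each $\hat K_i\psi\in\Phi$. A trace $t$ *fits* $\lambda$ if $t_\psi\subseteq\lambda_\psi$ and $t_{\hat K_i\psi}=\lambda_\psi\cap t_\top$ for all these formulas.

For $I\subseteq Ag$, call a $\Phi$-trace $t$ *$(\Phi,I)$-good* if the following holds for each $i\in I$ that occurs in $\Phi$. The trace $t$ fits some $i$-profile $\lambda$ such that, whenever $w\in\lambda_\psi$, some $(\Phi_i,Ag\setminus\{i\})$-good trace $t'$ fits $\lambda$ and has $w\in t'_\psi$.

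This recursion terminates. Indeed, if $i$ occurs in $\Phi$, a longest formula of $\Phi_i$ begins with $\hat K_i$, so $(\Phi_i)_j\subsetneq\Phi_i$ for $j\ne i$. Goodness is therefore expressed by a computable MSO formula.

Let $\Phi$ consist of $\top$ and the subformulas of $\varphi$. It suffices to show that $\varphi$ is satisfiable iff some $(\Phi,Ag)$-good trace has $\varepsilon\in t_\varphi$.

**From a model to a trace.** For a state $s$, put $t^s_\psi=\{w\in L_s:s,w\models\psi\}$. These traces are good, by induction along the recursion, using the profiles $\lambda_\psi=\bigcup_{sR_is'}t^{s'}_\psi$.

**From a trace to a model.** By Rabin's second theorem, the initial trace can be chosen regular. So can, successively, every profile and every witness $t'$, because at each choice the parameters are regular.

Build a tree of states whose root carries the initial trace. Suppose a state carries a $(\Phi',I)$-good trace. For each $i\in I$ occurring in $\Phi'$, choose a profile $\lambda$. For each $\psi$ and $w\in\lambda_\psi$, add an *$i$-child* carrying a witness $t'$. A state and its $i$-children form one $R_i$-class, and all remaining classes are singletons. This is well defined, since an $i$-child has no $i$-children. For a state $s$ with trace $t$, let $Exp(s)$ denote $t_\top$, and let $V(s)=\{p\in\Phi':\varepsilon\in t_p\}$.

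We show by induction on $\chi$ that $t_\chi=\{w\in L_s:s,w\models\chi\}$, for every state $s$ whose trace $t$ has a component $\chi$. Only the case $\chi=\hat K_i\psi$ needs an argument. Here $s$ either is an $i$-child or has chosen an $i$-profile itself. In both cases, all traces in its $R_i$-class have the components $\psi$ and $\hat K_i\psi$, and they fit one profile $\lambda$. By construction, the union of their $\psi$-components is exactly $\lambda_\psi$. By the induction hypothesis, this is the set of words at which some member of the class satisfies $\psi$. Hence $t_{\hat K_i\psi}=\lambda_\psi\cap L_s$ is the required set.

In particular, $\varphi$ holds at the root. ∎
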